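# TEACHER-INDEPENDENT INITIALIZATION FOR WEIGHT-TIED TWO-LAYERED RELU NETWORKS WITH $2^m$ NODES AND GAUSSIAN INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study population gradient flow for a bias-free two-layered ReLU network whose $K$ weight vectors form one orbit of a known abelian group. The main example is a full-size circular convolution filter followed by sum pooling. The input is Gaussian and the labels come from a teacher of the same form. For $K=2^m$ we give an explicit random initialization that depends only on the group and on a scale parameter $N$. For every teacher whose $K$ weight vectors are linearly independent, the flow converges to a permutation of the teacher with probability tending to one as $N\to\infty$. We obtain no rate in $N$. The flow breaks the symmetry in $m$ steps, each of which doubles the number of distinct nodes. For odd $K\ge3$ and shifts of $\mathbb R^K$, we prove that no teacher-independent initialization has this property.

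## 1 INTRODUCTION

A student network started near a symmetric solution must break the symmetry to fit its teacher. Whether it can break it correctly, with no knowledge of the teacher, is a basic question about gradient descent. We study it for the network

$$g(\mathbf x;w)=\sum_{P\in G}\sigma(\langle Pw,\mathbf x\rangle),\qquad \mathbf x\sim\mathcal N(0,I_d),\tag{1}$$

where $\sigma$ is the ReLU and $G$ is an abelian group of $K\ge2$ orthogonal matrices. The teacher is $g(\mathbf x;v)$. We call it *nondegenerate* if the $K$ vectors $Pv$ are linearly independent.

[Tian (2017a)] showed that the gradient flow of $K$ free nodes preserves this form for cyclic $G$. He proved convergence for orthonormal teachers, from a two-dimensional family of starting points built from the teacher. He conjectured that convergence survives noise, and [Tian (2017b)] names the goal: an initialization that does not depend on the teacher. For population gradient flow on Eqn. 1 we prove the following.

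**(1)** If $K$ is a power of two, such an initialization exists. It is a sum of random periodic patterns with rapidly decreasing amplitudes. For every nondegenerate teacher, however correlated its nodes, the success probability tends to one as the amplitudes separate.

**(2)** If $K$ is odd and $G$ acts by shifts on $\mathbb R^K$, no initialization has this property. For a suitable random teacher, every starting point fails with probability at least $1/K$.

The first result cannot follow from an absence of spurious minima. These exist for free nodes [Safran & Shamir (2018)]. For an orthonormal teacher and large $K$, one of them is circulant, so it is also a spurious minimum for Eqn. 1 [Arjevani & Field (2020)].

Earlier convergence results at the teacher's width make other restrictions. [Brutzkus & Globerson (2017)] treat non-overlapping patches and show that overlap can trap gradient descent. [Du et al. (2018)] need strongly correlated patches. [Goel et al. (2018)] allow overlap but change the update rule. [Zhong et al. (2017)] start from a tensor estimate of the teacher, and [Li & Yuan (2017)] assume a teacher near a known matrix. These works give polynomial bounds, which we do not. Closest in mechanism is [Li et al. (2026)], who follow two free nodes from small initialization through one collapse and one split, for unit teachers at angle at most $\pi/2$. We follow any number of splits, with tied weights and no condition on the angles.

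Several ideas are borrowed. Node splitting goes back to [Fukumizu & Amari (2000)], and coarse-to-fine recovery resembles frequency marching [Barnett et al. (2017)]. We also use the logarithmic test of [Horn & Jackson (1972)], the barriers of permanence theory [Hofbauer & Sigmund (1998)], and the contraction of positive systems [Birkhoff (1957)].

Sec. 2 writes the dynamics in Fourier coordinates. Sec. 3 treats students in phase with the teacher. Sec. 4 and Sec. 5 state the two main theorems, and Sec. 7 contains the proofs.

## 2 PRELIMINARY

### 2.1 Notation

The loss and the dynamics are

$$L(w)=\frac{\pi}{K^2}\,\mathbb E\big[(g(\mathbf x;w)-g(\mathbf x;v))^2\big],\qquad \dot w=-\nabla L(w).\tag{2}$$

Up to a time change, this is also the flow of $K$ free nodes started at $\{Pw(0)\}$. The flow commutes with $G$. We assume that $v$ is nondegenerate and rescale so that $|v|=1$. This multiplies the initialization by a constant, which affects no proof.

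Put $r=|w|$ and $u=w/r$, and define three functions on $G$:

$$q(P)=\langle u,Pu\rangle,\qquad c(P)=\langle u,Pv\rangle,\qquad q^*(P)=\langle v,Pv\rangle .$$

Let $\operatorname{Av}$ be the average over $G$. The characters $\chi_k$ are indexed by the additive group $\hat G$ of frequencies, and $\hat\phi(k)=\operatorname{Av}[\phi\chi_k]$. Let $w_k\in\mathbb C^d$ be the component of $w$ on which $P$ acts as $\chi_k(P)$. Nondegeneracy means that $\tau_k=|v_k|^2>0$ for all $k$. Write

$$w_k=x_kv_k+w_k^\perp,\qquad w_k^\perp\perp v_k,\qquad x_{-k}=\bar x_k .$$

Then $\hat c(k)=\tau_kx_k/r$ and $\hat q(k)=|w_k|^2/r^2$.

We use $C$ and $\kappa$ for large and small positive constants. They may depend on $G$, $v$ and the compact sets under discussion, but never on $N$.

### 2.2 Properties of ReLU

By the closed form of [Cho & Saul (2009); Tian (2017a)], $L=\frac12\operatorname{Av}[r^2f(q)-2rf(c)+f(q^*)]$, where

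$$f(s)=\sqrt{1-s^2}+(\pi-\arccos s)s=\sum_nf_ns^n=1+\tfrac\pi2s+\tfrac12s^2+\tfrac1{24}s^4+\cdots.$$

Here $f'=\frac\pi2+\arcsin$ and $f''=(1-s^2)^{-1/2}$. Thus $f_n>0$ for even $n$ and $f_n=0$ for odd $n\ge3$. Put

$$\alpha_k=\widehat{f'(q)}(k),\quad\beta_k=\widehat{f'(c)}(k),\quad\lambda=\operatorname{Av}\Big[\tfrac1r\sqrt{1-c^2}-\sqrt{1-q^2}\Big],\quad a_k=\alpha_k-\lambda .$$

Differentiating $L$ gives

$$\dot x_k=\beta_k-a_kx_k,\qquad\dot w_k^\perp=-a_kw_k^\perp,\tag{3}$$

$$\dot r=\operatorname{Av}f(c)-r\operatorname{Av}f(q).\tag{4}$$

The numbers $a_k=a_{-k}$ are real, $|\alpha_k|\le\alpha_0\le\pi$, and $\lambda\ge-1$. Since $q(I)=1$ and $c\not\equiv-1$, both averages in Eqn. 4 lie in $[\kappa,\pi]$, and so does $\beta_0$. Angles are locally Lipschitz away from the origin, hence so is the vector field. Every $w(0)\ne0$ therefore has a unique global trajectory, which stays in a compact annulus.

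Write $\phi\succeq0$ if all $\hat\phi(k)\ge0$. Such functions satisfy $|\phi|\le\phi(I)$ and $\operatorname{Av}\phi\ge0$, and they are closed under products. In particular $f'(\phi)\succeq0$ if also $\phi(I)\le1$. Finally, let

$$\Lambda(a,b)=\frac{f'(a)-f'(b)}{a-b},\qquad\Lambda(a,a)=f''(a).$$

## 3 IN-PHASE CASE

Let $\mathcal R$ be the space of vectors with all $x_k$ real and all $w_k^\perp=0$. For a subgroup $S\subseteq\hat G$, let $V_S$ be the space of vectors with frequencies in $S$, and put

$$\Omega_S=\{w\in V_S\cap\mathcal R:\ x_k>0\text{ for all }k\in S\}.$$

On $V_S$ we have $\alpha_k=\beta_k=0$ for $k\notin S$, and on $\mathcal R$ all $\beta_k$ are real. So both spaces are invariant. On $\Omega_S$ we have $c\succeq0$, hence $\beta_k\ge\hat c(k)$ and

$$\dot x_k/x_k\ \ge\ \tau_k/r-\alpha_k+\lambda\ \ge\ -\pi-1\qquad(k\in S).\tag{5}$$

Thus $\Omega_S$ is invariant too. The three lemmas of this section hold for every $K$.

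**Lemma 3.1** *The only critical point in $\Omega_{\hat G}$ is $v$.*

A random start never lies in $\Omega_{\hat G}$ in general, so we need to control the projection $h$ of $w$ onto $\mathcal R^\perp$. We have $c(P)-c(P^{-1})=2\langle h,Pv\rangle/r$. Splitting $f'(c)$ into parts even and odd under $P\mapsto P^{-1}$ gives the exact equation $\dot h=-H(w)h$, where $H$ is symmetric and

$$\langle h,Hh\rangle=\sum_ka_k|h_k|^2-\frac1r\operatorname{Av}\Big[\Lambda\big(c(P),c(P^{-1})\big)\langle h,Pv\rangle^2\Big].\tag{6}$$

The term $P=I$ is omitted, as $\langle h,v\rangle=0$. For $P\ne I$ we have $|c(P)|<1$ on $\Omega_S$, since equality would force $u=v$ and $Pv=\pm v$. Hence $H$ is continuous near $\Omega_S$.

**Lemma 3.2** *Let $w\neq0$ be a critical point in the closure of $\Omega_{\hat G}$. Then (1) $w\in\Omega_S$ for some subgroup $S$, (2) $\lambda\ge0$, and (3) $H(w)$ is positive definite on $V_S\cap\mathcal R^\perp$.*

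So the phases already acquired are stable, while by Eqn. 5 every missing frequency is unstable. The second fact yields a barrier.

**Lemma 3.3** *For every subgroup $S$ and all large $A$, the function $\Psi=AL-\sum_{k\in S}\log x_k$ has compact sublevel sets in $\Omega_S$, and $\dot\Psi<0$ outside a compact subset of $\Omega_S$.*

## 4 POWER-OF-TWO CASE

Let $K=2^m$. Fix subgroups $G=G_0\supset G_1\supset\dots\supset G_m=\{I\}$, each of index two in the previous one. Let $V_\ell$ be the space fixed by $G_\ell$. For cyclic shifts, it consists of the vectors of period $2^\ell$.

**Theorem 4.1** *Let $K=2^m$ with $m\ge1$. Let $\xi_\ell$ be independent standard Gaussian vectors in $V_\ell$, and start Eqn. 2 from*

$$w(0)=\sum_{\ell=1}^me^{-N^\ell}\xi_\ell .\tag{7}$$

*For every nondegenerate teacher $v$, the probability that $w(t)\to Pv$ for some $P\in G$ tends to one as $N\to\infty$.*

The theorem covers circular convolution on signals or images with power-of-two side lengths and any number of input channels.

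The intuition is that the student acquires its frequencies in layers. We have $V_\ell=V_{S_\ell}$, where $S_\ell$ is the annihilator of $G_\ell$. Write $\Omega_\ell=\Omega_{S_\ell}$. Decompose $w\in V_{\ell+1}$ (with $V_{m+1}=V_m$) as

$$w=b+h+z,\qquad b\in V_\ell\cap\mathcal R,\quad h\in V_\ell\cap\mathcal R^\perp,\quad z\perp V_\ell .$$

For $\ell<m$, let $\Delta=S_{\ell+1}\setminus S_\ell$ and pick $Q\in G_\ell\setminus G_{\ell+1}$. Then $\chi_k(Q)=-1$ for $k\in\Delta$, so for these $k$

$$\beta_k=\sum_{j\in\Delta}M_{kj}x_j,\qquad M_{kj}=\frac{\tau_j}{r}\operatorname{Av}\big[\Lambda(c(P),c(PQ))\,\chi_{k-j}(P)\big].\tag{8}$$

With Eqn. 3, this defines an operator $J(w)$ such that $\dot z=J(w)z$. The matrix $M$ is smooth near $V_\ell\setminus\{0\}$, where $|c|<1$, and it is real on $\mathcal R$.

Index two gives $k-j\in S_\ell$ for all $k,j\in\Delta$. On $\Omega_\ell$ we have $\Lambda(c(P),c(PQ))=f''(c)\succeq c^2/2$, so **every entry of $M$ is positive there**. The new layer therefore aligns with plus or minus a positive vector. The two signs are exchanged by $Q$, so both are correct.

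For example, take $K=4$ and $v=e_1$. A point of $\Omega_1$ has the form $(s,s',s,s')$ with $s>|s'|$. The perturbation $e_1-e_3$ grows faster than $e_2-e_4$, and its sign only chooses between the equivalent solutions $e_1$ and $e_3$.

To make this precise, put

$$\eta(z)=\max_{k\in\Delta}\frac{\max(|\operatorname{Im}x_k|,|z_k^\perp|)}{\operatorname{Re}x_k},$$

with $\eta=\infty$ unless all the denominators are positive.

**Lemma 4.2** *Let $1\le\ell\le m$ and let $\mathcal B\subset\Omega_\ell$ be compact. There are $\delta>0$ and compact sets $\mathcal B'\subset\Omega_\ell$ and (if $\ell<m$) $\mathcal B''\subset\Omega_{\ell+1}$ such that every trajectory starting within $\delta$ of $\mathcal B$ satisfies the following.*

*(1) **Trapping.** If $w(0)\in V_\ell$, then $b(t)\in\mathcal B'$ and $|h(t)|\le Ce^{-\kappa t}|h(0)|$ for all $t\ge0$.*

*(2) **Phase selection.** Let $w(0)\in V_\ell$ and $\ell<m$. There are functions $p_k(t)>0$ with $p_j\le Cp_k$ for $j,k\in\Delta$, and a real linear functional $\varrho$ of norm at least $\kappa$, such that every solution of the linear equation $\dot z=J(w(t))z$ satisfies*

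$$|x_k/p_k-\varrho(z(0))|+|z_k^\perp|/p_k\le Ce^{-\kappa t}|z(0)|\qquad(k\in\Delta).$$

*(3) **Escape.** Let $w(0)\in V_{\ell+1}$, $\ell<m$ and $\eta(z(0))\le\frac12$. Then $w(t)$ is within $C|z(0)|^\kappa$ of $\mathcal B''$ at some time $t\le C\log(1/|z(0)|)$.*

Theorem 4.1 follows by applying this lemma to one layer after another and finishing with Lemma 3.1. The intermediate critical points need not be unique or nondegenerate.

## 5 ODD CASE

For odd $K$, a nonzero frequency carries a continuous phase, and the group cannot absorb it. No choice of initialization removes this obstacle.

**Theorem 5.1** *Let $K\ge3$ be odd and let $G$ act on $\mathbb R^K$ by its regular representation. There is a distribution on nondegenerate teachers such that, for every fixed $w(0)\ne0$, the trajectory stays bounded away from $\{Pv\}_{P\in G}$ with probability at least $1/K$. Consequently, no sequence of teacher-independent random initializations has success probability tending to one for every nondegenerate teacher.*

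The teacher is dominated by one random frequency. With probability at least $2/(K-1)$, that frequency is also the largest nonconstant one in $w(0)$. It then grows before its phase can change much, and about half of the phases remain in a wrong sector forever.

## 6 CONCLUSION AND FUTURE WORK

For the tied network of Eqn. 1 with $K=2^m$ and Gaussian input, one initialization scheme leads population gradient flow to every nondegenerate teacher with probability tending to one. For shifts of odd order, no scheme does.

Our constants come from compactness, and Eqn. 7 uses very small numbers, so a quantitative version would be valuable. Even $K$ that are not powers of two remain open. We also do not address Tian's conjecture with independent noise on each node.

## REFERENCES

Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. *NeurIPS*, 2020.

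A. Barnett, L. Greengard, A. Pataki, and M. Spivak. Rapid solution of the cryo-EM reconstruction problem by frequency marching. *SIAM J. Imaging Sci.*, 2017.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.

A. Brutzkus and A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. *ICML*, 2017.

Y. Cho and L. Saul. Kernel methods for deep learning. *NIPS*, 2009.

S. Du, J. Lee, and Y. Tian. When is a convolutional filter easy to learn? *ICLR*, 2018.

K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

S. Goel, A. Klivans, and R. Meka. Learning one convolutional layer with overlapping patches. *ICML*, 2018.

J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge, 1998.

F. Horn and R. Jackson. General mass action kinetics. *Arch. Rational Mech. Anal.*, 1972.

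B. Li, M. Li, D. Wu, and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

Y. Li and Y. Yuan. Convergence analysis of two-layer neural networks with ReLU activation. *NIPS*, 2017.

I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

Y. Tian. Symmetry-breaking convergence analysis of certain two-layered neural networks with ReLU nonlinearity. *ICLR Workshop*, 2017a.

Y. Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. *ICML*, 2017b.

K. Zhong, Z. Song, P. Jain, P. Bartlett, and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. *ICML*, 2017.

## 7 APPENDIX

### 7.1 In-phase case

Put $y_k=x_k/r$, so that $\sum\tau_k=\sum\tau_ky_k^2=1$ on $\mathcal R$.

**Proof of Lemma 3.1.** Write $\{\phi(y)\}$ for the function on $G$ with Fourier coefficients $\tau_k\phi(y_k)$. Thus $q^*=\{1\}$, $c=\{y\}$ and $q=\{y^2\}$. Let $w\in\Omega_{\hat G}$ be critical and put

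$$\epsilon=1-c(I)=\tfrac12\sum_k\tau_k(1-y_k)^2 .$$

If $\epsilon=0$, then $u=v$, and $r=1$ by Eqn. 4. Suppose that $\epsilon>0$. Then $|c|\le1-\epsilon$. Also $r\le\pi$ by Eqn. 4, because $\operatorname{Av}f(q)\ge f_0=1$.

**Step 1: an identity.** Let $D(a,b)=f(a)-f(b)-f'(b)(a-b)\ge0$. Equivalently,

$$D(a,b)=a(f'(a)-f'(b))+\sqrt{1-a^2}-\sqrt{1-b^2}.\tag{9}$$

Multiply $\alpha_k-\lambda=\beta_k/x_k$ by $\tau_k(x_k^2-1)$ and sum over $k$. Using Eqn. 9 and $x-1/x=(x^2-1)-(x-1)^2(1+1/x)$, we obtain

$$0=\operatorname{Av}\Big[(f'(q)-f'(c))(q-q^*)+(r^2-1)D(q,c)+(r-1)^2\big(1+\tfrac1r\big)\sqrt{1-c^2}+f'(c)(E_1+E_2)\Big],\tag{10}$$

where $E_1=\{(ry-1)^2\}$ and $E_2=\{(ry-1)^2/(ry)\}$.

**Step 2: lower bounds from positivity.** Put $\rho=\max(1,r^2)$, $\omega=\min(1,r^2)$ and $\phi=(1-(1+\rho)y)_+$. Then $\phi\le(1-ry)^2$ and $\phi\le(1-2y)_+$. Define

$$p=q-c,\qquad e=\{\phi\},\qquad s=q^*-c-e,\qquad\tilde c=c-s/\rho,\qquad\mu=\{y\phi\}.$$

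We have $\tilde c=\{(y+\frac{y-1}\rho)_+\}\succeq0$. Moreover $\tilde c(I)\le1$, because $(y+\frac{y-1}{\rho})_+\le\frac{y^2+1}2+\frac{y^2-1}{2\rho}$. Since $f'(c)$, $f'(\tilde c)$, $e$ and $E_1-\omega e$ are all $\succeq0$,

$$\operatorname{Av}[f'(c)E_1]\ge\operatorname{Av}\big[(f'(c)-f'(\tilde c))(E_1-\omega e)\big].$$

Here $E_1-\omega e=r^2p+s+(1-\omega)e+(r-1)^2c$. The last summand is absorbed by the square-root term of Eqn. 10, since Eqn. 9 gives $c(f'(c)-f'(\tilde c))+\sqrt{1-c^2}\ge0$.

Next, $c-\mu\succeq0$, so power series give $f'(c-\mu)\succeq0$ and $\Lambda(c,c-\mu)\succeq0$. At every frequency $\hat\mu\hat E_2\ge\hat e^2/r$, and therefore

$$\hat\mu(j)\hat E_2(k)+\hat\mu(k)\hat E_2(j)\ge2\hat e(j)\hat e(k)/r .$$

Thus $\mu E_2-e^2/r\succeq0$, and

$$\operatorname{Av}[f'(c)E_2]\ge\operatorname{Av}[\Lambda(c,c-\mu)\mu E_2]\ge\tfrac1r\operatorname{Av}[\Lambda(c,c-\mu)e^2].$$

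Eqn. 10 now implies $\operatorname{Av}\Xi\le0$, where

$$\Xi=\Lambda(q,c)\,p(p-s-e)+(r^2-1)D(q,c)+\frac{\Lambda(\tilde c,c)}\rho\,s\big(r^2p+s+(1-\omega)e\big)+\frac{\Lambda(c-\mu,c)}r\,e^2 .$$

We show that $\Xi(P)\ge0$, strictly when $p(P)\ne0$. Since $p(I)=\epsilon$, this is a contradiction.

**Step 3: pointwise bounds.** Fix $P$. Suppose that $a\in[-1,1]$ satisfies $1\pm a\le B(1\pm c)$ for both signs, and let $c_\theta=c+\theta(a-c)$ for $0\le\theta\le1$. Then

$$1-\theta\le\frac{1-c_\theta^2}{1-c^2}\le1+\theta(B-1).$$

The left bound is concavity. The right bound holds because only one of the factors $1\pm c_\theta$ increases. Integrating $f''(c_\theta)$ gives

$$\frac2{1+\sqrt B}\le\frac{\Lambda(a,c)}{f''(c)}\le2,\qquad\tfrac13\Lambda(a,c)(a-c)^2\le D(a,c)\le\tfrac23f''(c)(a-c)^2.\tag{11}$$

For the lower bound on $D$, note that $f''(c_\theta)\sqrt{1-\theta}$ is nonincreasing, again by concavity, and that $\int_0^1(\frac23-\theta)(1-\theta)^{-1/2}d\theta=0$.

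We need three values of $B$.

- For $a=q$ take $B=4$, since $|u\pm Pu|\le|u\pm Pv|+|u-v|\le2|u\pm Pv|$.
- For $a=\tilde c$ take $B=2$, since $|q^*-e|\le1$.
- For $a=c-\mu$ take $B=\frac32$, since $y(1-2y)\le(1-y)^2/4$ gives $|\mu|\le\epsilon/2$.

Divide $\Xi$, $D$ and $\Lambda$ by $f''(c)$. The three divided differences in $\Xi$ become, in order,

$$\nu\in[\tfrac23,2],\qquad\psi\in[0.82,2],\qquad\psi'\ge\tfrac89 .$$

**Case 1: $1\le r\le\pi$.** By Eqn. 11,

$$\Xi\ge\frac{2+r^2}3\nu p^2+(\psi-\nu)ps+\frac\psi{r^2}s^2-\nu pe+\frac8{9r}e^2 .$$

Minimizing over $s$ and $e$ gives $\Xi\ge\Gamma p^2$, with

$$\Gamma=\frac{2+r^2}3\nu-\frac{r^2(\nu-\psi)^2}{4\psi}-\frac{9r}{32}\nu^2 .$$

This is concave in $\nu$. At $\nu=\frac23$ it is at least $\frac49-\frac r8>0$. At $\nu=2$ it is at least $\frac43-\frac98r+0.24r^2$, which has negative discriminant. So $\Gamma>0$.

**Case 2: $r<1$.** Since $1/r\ge(3-r^2)/2$, we have $\Xi\ge r^2\Xi_1+(1-r^2)\Xi_0$, where

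$$\Xi_1=\nu p(p-s-e)+\psi s(p+s)+\tfrac89e^2,$$

$$\Xi_0=\nu p(p-s-e)-D(q,c)+\psi s(s+e)+\tfrac43e^2 .$$

The computation of Case 1 with $r=1$ shows that $\Xi_1\ge0$, strictly if $p\ne0$. The first two terms of $\Xi_0$ add up to $D(q^*,q)-D(q^*,c)\ge-\frac23(s+e)^2$. Hence

$$\Xi_0\ge(\psi-\tfrac23)(s+e)^2-\psi(s+e)e+\tfrac43e^2\ge0,$$

because $\psi^2<\frac{16}3(\psi-\frac23)$ on $[0.82,2]$. ∎

**Proof of Lemma 3.2.** (1) If $x_k=0$, then $\beta_k=0$. Since $f'(c)\succeq\frac\pi2+\frac16c^3$, the support $S$ of $x$ contains $0$ and $S+S+S$. So it is a subgroup.

For a function $F$ of tuples of frequencies in $S$, write

$$\textstyle\sum^*F=\sum_nf_n\sum_{k_1+\dots+k_n=0}F(k_1,\dots,k_n)\,\hat c(k_1)\cdots\hat c(k_n).$$

(2) Multiply $\alpha_kx_k-\beta_k=\lambda x_k$ by $\tau_ky_k\log y_k$ and sum over $S$. Add $(r\operatorname{Av}f(q)-\operatorname{Av}f(c))\log r=0$. With $Y=ry_{k_1}\cdots y_{k_n}$, this gives

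$$\textstyle\sum^*(Y-1)\log Y=\frac{\lambda r}2\sum_{k\in S}\hat q(k)\log\frac{\hat q(k)}{\tau_k}.$$

The series converge since $\sum nf_n=\pi$. The left side is nonnegative. The sum on the right is a relative entropy, so it is positive unless $u=v$. In that case $r=1$ and $\lambda=0$.

(3) Write $h_k=i\theta_kx_kv_k+h_k^\perp$ with real $\theta_k=-\theta_{-k}$. Substitute $a_k=\beta_k/x_k>0$ into Eqn. 6 and expand $f'(c)$ and $f''(c)$. They supply, respectively, the squares and the cross terms in

$$\textstyle\langle h,Hh\rangle=\sum_{k\in S}a_k|h_k^\perp|^2+r\sum^*(\theta_{k_1}+\dots+\theta_{k_n})^2 .$$

If this vanishes, then all $h_k^\perp=0$, and the tuples $(j,k,-j-k,0)$ give $\theta_{j+k}=\theta_j+\theta_k$. A homomorphism from a finite group to $\mathbb R$ is zero, so $h=0$. ∎

**Proof of Lemma 3.3.** The sublevel sets are compact because $L\ge0$ grows quadratically. We have $\dot\Psi=-A|\nabla L|^2-\sum\dot x_k/x_k$.

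If the second claim fails, there is a sequence leaving every compact subset of $\Omega_S$ whose $j$-th term satisfies $j|\nabla L|^2+\sum\dot x_k/x_k\le0$. By Eqn. 5, $\nabla L\to0$. By Eqn. 4, $r$ stays away from $0$ and $\infty$. A subsequence therefore converges to a critical point, which by Lemma 3.2 lies in $\Omega_{S'}$ for some $S'\subsetneq S$ and has $\lambda\ge0$.

For $k\in S'$ we get $\dot x_k/x_k\to0$. For $k\in S\setminus S'$ we have $\alpha_k\to0$, so Eqn. 5 gives $\liminf\dot x_k/x_k>0$. This contradicts $\sum\dot x_k/x_k\le0$. ∎

### 7.2 Power-of-two case

**Proof of Lemma 4.2.** Let $\mathcal B'$ be a sublevel set of $\Psi$ whose interior contains $\mathcal B$ and the exceptional set of Lemma 3.3. Consider the tube

$$\mathcal T=\{w\in V_{\ell+1}:\ b\in\mathcal B',\ |h|\le\delta_1,\ |z|\le\delta_1\}.$$

For small $\delta_1$, continuity shows that $\Psi(b)$ decreases whenever $w\in\mathcal T$ and $b\in\partial\mathcal B'$. So no trajectory leaves $\mathcal T$ through that face.

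Let $h'$ be the projection of $z$ onto $\mathcal R^\perp$. We can choose $\gamma>0$, then $A$, then $\delta_1$, so that on $\mathcal T$

$$\tfrac d{dt}|h|\le(A|\nabla L|^2-\gamma)|h|+C|h'|,\tag{12}$$

and, if $\ell<m$, for all $j,k\in\Delta$,

$$\gamma\le\operatorname{Re}M_{kj}\le C,\qquad|\operatorname{Im}M_{kj}|\le C(|h|+|h'|),\qquad a_k\le\tfrac\gamma4+A|\nabla L|^2.\tag{13}$$

Indeed, at the critical points in $\mathcal B'$, Lemma 3.2 gives $H\succ0$ on $V_\ell\cap\mathcal R^\perp$ and $a_k=-\lambda\le0$. Outside a neighborhood of these points, $|\nabla L|$ is bounded below on $\mathcal B'$. The bounds on $M$ follow from the properties noted after Eqn. 8.

**(1)** Here $z=0$. Since $\dot L=-|\nabla L|^2$, Eqn. 12 shows that $|h|e^{AL}$ decays at rate $\gamma$. As $L$ is bounded on $\mathcal T$, the claim follows for small $\delta$.

**(2)** Let $p$ solve $\dot p_k=\sum_j(\operatorname{Re}M_{kj})p_j-a_kp_k$ with $p_k(0)=1$. Then $p_k=p_{-k}>0$. Each fraction $\bar p_k=p_k/\sum_jp_j$ has derivative at least $\gamma-C\bar p_k$, so $p_j\le Cp_k$. The ratios $\zeta_k=x_k/p_k$ satisfy

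$$\dot\zeta_k=\sum_j(\operatorname{Re}M_{kj})\frac{p_j}{p_k}(\zeta_j-\zeta_k)+O(\delta e^{-\kappa t})\max_j|\zeta_j| .$$

The first term is a Markov generator with all rates in $[\kappa,C]$. Its propagator does not increase $\max|\zeta_j|$, and it contracts $\max|\zeta_j-\zeta_k|$ exponentially. By variation of constants, $|\zeta|\le C|z(0)|$ and $|\zeta_j-\zeta_k|+|\dot\zeta_k|\le Ce^{-\kappa t}|z(0)|$.

So all $\zeta_k$ converge exponentially to a common limit $\varrho(z(0))$, which is real because $\zeta_{-k}=\bar\zeta_k$. For $\zeta(0)\equiv1$ the limit is $1+O(\delta)$, which bounds the norm of $\varrho$ below. Finally, $|z_k^\perp|/p_k$ decays at rate $\sum_j(\operatorname{Re}M_{kj})p_j/p_k\ge\gamma$.

**(3)** Put $X=\sum_{k\in\Delta}\operatorname{Re}x_k$. While $w\in\mathcal T$ and $\eta\le1$, $X$ is comparable to $|z|$ and $|h'|\le C\eta|z|$. For small $\delta_1$, Eqn. 13 also gives $\operatorname{Re}\beta_k\ge\gamma X/2$. Hence

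$$\frac\gamma4-A|\nabla L|^2\le\frac{\dot X}X\le C,\qquad\frac d{dt}\frac{\operatorname{Re}x_k}X\ge\frac\gamma2-C\frac{\operatorname{Re}x_k}X .\tag{14}$$

Since $a_k$ is real, a ratio attaining the maximum in $\eta$ has derivative

$$\frac{\pm\operatorname{Im}\beta_k-\eta\operatorname{Re}\beta_k}{\operatorname{Re}x_k}\qquad\text{or}\qquad\frac{-\eta\operatorname{Re}\beta_k}{\operatorname{Re}x_k}.$$

The numbers $\pm\operatorname{Im}x_j-\eta\operatorname{Re}x_j$ are nonpositive, and they sum to $-\eta X$ because $\Delta=-\Delta$. By Eqns. 8 and 13, both derivatives are at most

$$\frac X{\operatorname{Re}x_k}\big(-\gamma\eta+C|h|+C\eta|z|\big).\tag{15}$$

Let $\Theta=\max(\eta,B|h|e^{AL})$. Choose $B>1/\delta_1$ large, then $\delta_2<\delta_1$ small. While $|z|\le\delta_2$, the upper right derivative of $\Theta$ is at most $-\gamma\Theta/2$. This follows from Eqn. 15 when the first entry attains the maximum, and from Eqn. 12 when the second does.

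For small $\delta$ we have $\Theta(0)\le\frac12$. So $\eta\le\frac12$ and $|h|<\delta_1$ up to the first time $t_e$ at which $|z|=\delta_2$. Since $\int|\nabla L|^2dt\le C$, Eqn. 14 places $t_e$ between two constant multiples of $\log(1/|z(0)|)$. It also gives $\kappa\le\operatorname{Re}x_k(t_e)\le C$ for $k\in\Delta$.

The projection of $w(t_e)$ onto $\mathcal R$ therefore lies in a fixed compact set $\mathcal B''\subset\Omega_{\ell+1}$. Its distance from $w(t_e)$ is at most $C\Theta(t_e)\le C|z(0)|^\kappa$. ∎

**Proof of Theorem 4.1.** Let $w^{(\ell)}(t)$ be the trajectory started from the first $\ell$ terms of Eqn. 7. It stays in $V_\ell$. All estimates below hold with probability tending to one as $N\to\infty$. We prove the following by induction.

*Claim $(\ell)$. There is a compact $\mathcal B\subset\Omega_\ell$ independent of $N$, and there are a time $t_\ell\le N^{\ell+1/3}$ and an element $P\in G$ determined by $\xi_1,\dots,\xi_\ell$, such that $\operatorname{dist}(Pw^{(\ell)}(t_\ell),\mathcal B)\to0$ in probability.*

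**First layer.** Write $S_1=\{0,1\}$. Both $x_0$ and $x_1$ are real, and after applying an element of $G$ we have $x_1(0)>0$. Since $f''\ge1$, we have $\beta_1/x_1\ge\tau_1/r$, so $x_1$ stays positive. While $x_0\le0$,

$$\frac d{dt}\frac{x_0}{x_1}=\frac{\beta_0}{x_1}-\frac{x_0}{x_1}\Big(\alpha_0-\alpha_1+\frac{\beta_1}{x_1}\Big)\ge\frac{\beta_0}{x_1}\ge\frac\kappa{r(0)+\pi t}.$$

The integral of the right side over $[0,1]$ tends to infinity, while the law of $x_0(0)/x_1(0)$ does not depend on $N$. So $x_0$ becomes positive before time $1$. From then on $\dot x_0\ge\kappa-(\pi+1)x_0$. Hence $x_0$ and $r$ lie in $[\kappa,C]$ for $t\ge2$.

The ratio $|w_k^\perp|/x_k$ decays at rate $\beta_k/x_k\ge\kappa$. For $k=0$ this holds from time $2$, when the ratio is bounded. For $k=1$ it holds from time $0$, when its law does not depend on $N$. So both ratios are $o(1)$ for $t\ge N$.

The function $q$ takes only the values $1$ and $1-2|w_1|^2/r^2$. Therefore

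$$\dot x_1/x_1\ge\tau_1/r-\alpha_1-\operatorname{Av}\sqrt{1-q^2}\ge\max\big(-\pi-1,\ (\tau_1-C|w_1|)/r\big).$$

Thus $x_1(N)\ge e^{-CN}$, and afterwards $x_1$ grows exponentially whenever it is below a small constant. Claim (1) follows with $t_1=CN$.

**Induction step.** Assume Claim $(\ell)$ with $\ell<m$, and condition on $\xi_1,\dots,\xi_\ell$. The law of $\xi_{\ell+1}$ is $G$-invariant, so we may take $P=I$. Put $\varepsilon=e^{-N^{\ell+1}}$ and $t_*=N^{\ell+2/3}$. Let $\xi$ be the part of $\xi_{\ell+1}$ orthogonal to $V_\ell$, and let $\Phi(t)$ be the propagator of $\dot z=J(w^{(\ell)}(t))z$.

Along $w^{(\ell)}$ we have $r(0)\ge e^{-2N}$, and Eqn. 4 gives $\kappa\min(1,r(0)+t)\le r(t)\le C$. Within distance $\kappa r$ of this trajectory, $\|J\|$ and the Lipschitz constant of the vector field are $O(1/r)$, and the Lipschitz constant of $J$ is $O(1/r^2)$. Grönwall's inequality yields $\|\Phi(t)^{\pm1}\|\le e^{C(t+N)}$ and

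$$|w^{(\ell+1)}(t_*)-w^{(\ell)}(t_*)|\le\varepsilon e^{Ct_*},\qquad|z(t_*)-\varepsilon\Phi(t_*)\xi|\le\varepsilon^2e^{Ct_*},\tag{16}$$

where $z$ is the new layer of $w^{(\ell+1)}$.

Apply Lemma 4.2(1) and (2) to $w^{(\ell)}$ from time $t_\ell$. We have $|\Phi(t_\ell)\xi|\le e^{CN^{\ell+1/3}}$. The number $\varrho(\Phi(t_\ell)\xi)$ is a centered Gaussian with standard deviation at least $e^{-CN^{\ell+1/3}}$. Since $t_*\gg N^{\ell+1/3}$, the error in Lemma 4.2(2) at time $t_*$ is negligible compared with this number.

The $p_k$ are comparable, so the second error in Eqn. 16 is negligible as well. Hence $\eta(z(t_*))\le\frac12$ or $\eta(-z(t_*))\le\frac12$. In the second case apply $Q$, which fixes $V_\ell$ and negates $z$.

Now $w^{(\ell+1)}(t_*)$ is within $o(1)$ of $\mathcal B'$, and $\varepsilon^2\le|z(t_*)|=o(1)$. Lemma 4.2(3), with $\mathcal B'$ in place of $\mathcal B$, gives Claim $(\ell+1)$ after a further time $O(N^{\ell+1})$.

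**Conclusion.** By Claim $(m)$ and Lemma 4.2(1), all limit points of $Pw(t)$ lie in a compact subset of $\Omega_m=\Omega_{\hat G}$. Limit points of a gradient flow are critical, so Lemma 3.1 gives $Pw(t)\to v$. ∎

### 7.3 Odd case

**Proof of Theorem 5.1.** Constants in this proof depend only on $K$. Choose $k\ne0$ uniformly. Let $\tau_k=\tau_{-k}=(1-\delta^2)/2$, with the phase of $v_k$ uniform. Let the rest of $v$ be a fixed vector of small norm $\delta$ whose other Fourier components are all nonzero.

A constant $w(0)$ stays constant and always fails, so assume that $w(0)$ is not constant. Let $p\ge3$ be the order of $k$, which is odd. Put

$$\theta=\arg x_k,\qquad s=\cos p\theta,\qquad\rho=|u_k|,\qquad Z=|u-u_0| .$$

With probability at least $\frac2{K-1}\big(\frac12-\frac1{2K}\big)=\frac1K$, the frequency $k$ maximizes $|w_j(0)|$ over $j\ne0$, and $s(0)\le-1/K$. On this event $Z(0)\le\sqrt K\rho(0)$. We show that $s\le-1/(2K)$ forever. This suffices, because every $Pv$ has $s=1$ and $\rho>0$.

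By Eqns. 3 and 4,

$$\dot u_j=\frac1r\Big(\beta_jv_j-\operatorname{Av}[cf'(c)]\,u_j\Big)+\Big(\operatorname{Av}[qf'(q)]-\alpha_j\Big)u_j .\tag{17}$$

Let a prime on $u$, $\rho$, $Z$, $\theta$ or $s$ denote the derivative in the time $\int(1+1/r)\,dt$. Then $u'$ is a convex combination of the two fields in Eqn. 17. We choose a small $\rho_0$ first, and then $\delta\le\rho_0$.

**Small amplitude.** Suppose that $\rho\le\rho_0$ and $Z\le2\sqrt K\rho$. Then $c=\hat c(0)+O(Z)$, $|\hat c(0)|\le\delta$ and $f'(q)=\pi+O(Z)$. For $j\ne0$ this gives $\beta_jv_j=f''(\hat c(0))\tau_ju_j+O(Z^2)$ and $\alpha_j=O(Z)$. Hence

$$u_j'=\gamma_ju_j+O(Z^2),$$

with real $\gamma_j\le\gamma_k$ and $\gamma_k\ge\frac13$. Therefore $\rho'\ge\rho/4$, $(\log(Z/\rho))'\le C\rho$ and $|\theta'|\le C\rho$.

The time integral of $\rho$ during this stage is at most $4\rho_0$. So if $\rho(0)<\rho_0$, the bound $Z\le2\sqrt K\rho$ persists until $\rho=\rho_0$, and $s<-1/(2K)$ throughout.

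**The amplitude stays above $\rho_0$.** Suppose that $\rho=\rho_0$, with the other coordinates arbitrary. Then $c=O(\rho_0)$ and $\beta_kv_k=\tau_ku_k+O(\rho_0^3)$, so the first field increases $\rho$. The second does too, because

$$\operatorname{Av}[qf'(q)]\ge\operatorname{Av}q^2\ge\tfrac1K,\qquad\alpha_k\le\rho_0^2+(\tfrac\pi2-1)\operatorname{Av}q^2 .$$

**The phase is trapped.** By Eqn. 3, $\theta'$ is a positive multiple of $\partial_\theta\operatorname{Av}f(c)$. At $\delta=0$, the function $c$ takes the values $c_j=a\cos(\theta-2\pi j/p)$ equally often, with $a=\sqrt2\rho$. The factorization of the Chebyshev polynomial gives

$$\prod_{j=0}^{p-1}(1-\zeta c_j)=\Pi(\zeta)-2(a\zeta/2)^ps,$$

where $\Pi$ does not depend on $\theta$ and is a product of factors $1-\varsigma^2\zeta^2$ with real $\varsigma$. Applying $-\partial_s\log$ to both sides,

$$\sum_{n\ge1}\frac{\zeta^n}n\,\partial_s\sum_jc_j^n=\sum_{i\ge1}s^{i-1}\Big(\frac{2(a\zeta/2)^p}{\Pi(\zeta)}\Big)^i .$$

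The coefficient of $\zeta$ vanishes. Since $p$ is odd, the even powers of $\zeta$ come from even $i$. For $-1<s<0$ their coefficients are nonpositive, and the coefficient of $\zeta^{2p}$ is negative. Hence $\partial_s\operatorname{Av}f(c)<0$.

Thus $\partial_\theta s\cdot\partial_\theta\operatorname{Av}f(c)<0$ on the compact set $\{s=-1/(2K),\ \rho\ge\rho_0\}$ of the sphere. By continuity this persists for small $\delta>0$. So $s'<0$ on that set, and $s$ never exceeds $-1/(2K)$.

By Fubini's theorem, any teacher-independent initialization has success probability at most $1-1/K$ on average over these teachers. Dominated convergence then rules out a sequence whose success probability tends to one for each of them. ∎
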